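# On Convergence and Learning of Distribution Alignment through Iterated Quantile Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair representation learning asks for transformations that give several groups the same multivariate distribution. One practical method picks some orthogonal directions, moves every group to the average quantile function along each of them, and repeats. Existing guarantees for iterated one-dimensional transport need a Gaussian target or an unverified assumption on the iterates, and they do not cover this method. We prove that it aligns any finite family of distributions with finite variance. The rate is $1/k$ after $k$ layers, with a constant that depends on neither the dimension nor the number of groups. When the groups have finite entropy, the representation cannot collapse, and the same rate holds after normalizing its scale. A version learned from data achieves this on new individuals, with a sample size logarithmic in the dimension. On finite point clouds with random directions, the iterates converge exponentially fast to exactly equal clouds. Examples show that the dimension-free rate is sharp and that the entropy condition cannot be dropped.

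## 1 Introduction

Data are often processed once and then handed to many downstream learners. If the processed features have the same distribution in every sensitive group, then every decision based on them satisfies demographic parity. The same task appears in domain adaptation and concept erasure. Matching group means protects against linear predictors trained with convex losses (Belrose et al., 2023), but protection against one nonlinear predictor need not transfer to another (Ravfogel et al., 2022).

Consider a group label $S$ and features $X\in\mathbb R^d$. For $d=1$ the problem is well understood. The least-squares repair sends each individual to the average of the group quantiles at that individual's within-group rank (Chzhen et al., 2020; Le Gouic et al., 2020). For $d>1$ one can repair each coordinate separately (Feldman et al., 2015), but the dependence between coordinates may still reveal the group. The natural remedy is to rotate the data and repair again. Such iterations come in two kinds.

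The *fixed-target* iterations move a source towards a distribution chosen in advance. They include Gaussianization (Chen and Gopinath, 2000) and iterative distribution transfer (Pitié et al., 2007). For an isotropic Gaussian target and a source of finite entropy, Cozzi and Santambrogio (2024) prove a $1/t$ rate in continuous time. Thurin et al. (2026) obtain discrete-time rates when the source is also Gaussian. For general targets, Li and Moosmüller (2023) assume that the iterates stay in a compact set with no spurious critical point. Such points do exist (Vauthier et al., 2025), and a recent preprint reports smooth and stable ones (arXiv:2612.44910). One could send every group to a Gaussian, but this distorts the data even when the groups already agree.

The *barycentric* iteration of Zhou et al. (2022) has no fixed target. Each layer moves all groups to their current average quantile function, so data that are already aligned are left alone. To our knowledge, whether it aligns the groups has remained open. There are two possible failures. The iteration might stall, as fixed-target iterations can. It might also shrink all groups towards a point, which makes their distances small without making them any harder to tell apart.

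### 1.1 Contributions

We rule out the first failure for all distributions with finite variance (Theorem 1). We rule out the second for all that also have finite entropy (Theorem 2). No Gaussianity, smoothness, bounded support or condition on the iterates is needed, and both random and greedy directions are covered.

The proofs combine three known facts. Quantile averaging is a least-squares projection. Entropy is concave along barycenters (McCann, 1997; Agueh and Carlier, 2011). Coordinatewise bijections preserve mutual information, as used by Chen and Gopinath (2000). Our observation is that, together, they make the variance fall and the entropy rise in every orthonormal frame, and the Gaussian entropy bound prevents the two from crossing. The summation of the resulting increments is as in projection pursuit regression (Jones, 1987).

We then turn to finite data. Theorem 3 gives a polynomial-time algorithm that learns invertible layers with the same guarantee on new individuals. Theorem 4 shows that on point clouds the iterates themselves converge exponentially fast. With one random direction per layer, no two individuals are merged in the limit.

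## 2 Model and Alignment Gap

Let $S\in\{1,\dots,K\}$ have known probabilities $w_s>0$, and let $\mu_s$ be the law of $X$ given $S=s$. We always assume that
$$V(X)=E|X-EX|^2<\infty .$$
The symbol $E$ averages over an individual $(S,X)$. The symbols $\mathbf E$ and $\mathbf P$ refer to the randomness of the algorithm and its training data. We write $W_p$ for the Wasserstein distance and $d\theta$ for the uniform probability on the unit sphere.

For a unit vector $\theta$, let $\mu_{s,\theta}$ be the law of $\theta\cdot X$ in group $s$, and let $Q_{s,\theta}$ be its quantile function. Put $\bar Q_\theta=\sum_s w_sQ_{s,\theta}$. Fix $1\le m\le d$. A *frame* is an orthonormal tuple $P=(\theta_1,\dots,\theta_m)$.

**Definition 1 (Alignment gap).** The gap along $\theta$ is
$$g(X,\theta)=\sum_s w_s\int_0^1(Q_{s,\theta}-\bar Q_\theta)^2\,du=\sum_{s<t}w_sw_tW_2^2(\mu_{s,\theta},\mu_{t,\theta}).$$
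The gap of a frame is $g(X,P)=\sum_i g(X,\theta_i)$. Its average and maximum over frames are
$$D_{\rm avg}(X)=m\int g(X,\theta)\,d\theta,\qquad D_{\max}(X)=\max_P g(X,P).$$

The maximum exists because $\theta\mapsto Q_{s,\theta}$ is continuous in $L^2$. By the Cramér–Wold theorem, either quantity vanishes exactly when $X$ is independent of $S$.

**Example 1.** Two equally likely groups are centered Gaussians in the plane, with unit variances and correlations $\rho$ and $-\rho$. The coordinate frame has gap zero, so coordinatewise repair does nothing. The frame rotated by 45 degrees has gap $1-\sqrt{1-\rho^2}$.

The gaps control the unfairness of nonlinear predictors. For a predictor $f$, let $\Delta(f)=\operatorname{Var}\big(E[f(X)\mid S]\big)$.

**Proposition 1.**

1. Let $f(x)=\sum_j c_j\varphi_j(\theta_j\cdot x)$ be a two-layer network with unit vectors $\theta_j$ and 1-Lipschitz activations $\varphi_j$. Then $\Delta(f)\le(\sum_j|c_j|)^2D_{\max}(X)$.
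2. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\int\cos(\omega\cdot(x-y))\,\pi(d\omega)$, where $\pi$ is a rotation-invariant probability. Then $\Delta(f)\le\|f\|_{\mathcal H}^2\,m^{-1}D_{\rm avg}(X)\int|\omega|^2d\pi$.

*Proof.* For a single unit $\varphi(\theta\cdot x)$, the variance of the group means is at most
$$\sum_s w_s\Big(\int\varphi(Q_{s,\theta})-\int\varphi(\bar Q_\theta)\Big)^2\le g(X,\theta).$$
The first claim follows because $\sqrt\Delta$ is a seminorm.

For the second, the squared difference of the means of $f$ in groups $s$ and $t$ is at most $\|f\|_{\mathcal H}^2\int|\hat\mu_s-\hat\mu_t|^2d\pi$, where hats denote characteristic functions. Moreover $|\hat\mu_s(r\theta)-\hat\mu_t(r\theta)|\le rW_2(\mu_{s,\theta},\mu_{t,\theta})$. Multiply by $w_sw_t$ and sum over $s<t$. ∎

For $m=d$ and the Gaussian kernel with squared bandwidth $V(X)$, the second bound is $\|f\|_{\mathcal H}^2D_{\rm avg}(X)/V(X)$. This ratio cannot be reduced by rescaling the data, so it is the main quantity we want to control.

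## 3 Alignment, Learning, and Convergence

For each $\theta$ there is a *rank* $U$ that is uniform on $(0,1)$, independent of $S$, and satisfies $\theta\cdot X=Q_{S,\theta}(U)$ almost surely. If the projected laws have no atoms, $U$ is the group's distribution function evaluated at $\theta\cdot X$. Otherwise ties are broken with independent randomness (Rüschendorf, 2009).

**Definition 2 (Layer).** Let $U_i$ be the rank along $\theta_i$. The layer with frame $P$ maps $X$ to
$$X'=X+\sum_{i=1}^m\big(\bar Q_{\theta_i}(U_i)-\theta_i\cdot X\big)\theta_i .$$

In the coordinate frame, this is the marginal distribution mapping of Chen et al. (2022).

> **Algorithm 1 (Iterated quantile averaging).** Set $X_0=X$. For $k=0,1,\dots$:
> 1. Choose a frame $P_k$. The *random rule* draws it uniformly and independently of the past. The *greedy rule* maximizes $g(X_k,P)$.
> 2. Apply the layer with frame $P_k$ to $X_k$ to obtain $X_{k+1}$.

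We write $\mu_s^k$ for the group laws of $X_k$ given the frames. The symbol $D$ means $D_{\rm avg}$ under the random rule and $D_{\max}$ under the greedy rule.

### 3.1 Alignment without collapse

**Theorem 1.** For any frames, $EX_{k+1}=EX_k$ and
$$V(X_{k+1})=V(X_k)-g(X_k,P_k).\tag{1}$$
Under either rule:

1. $\sum_{k\ge0}\mathbf E D(X_k)\le V(X_0)$. In particular, $\min_{j<k}\mathbf ED(X_j)\le V(X_0)/k$.
2. Almost surely, $W_p(\mu_s^k,\mu_t^k)\to0$ for all $s,t$ and all $1\le p<2$.

*Proof.* Fix a direction $\theta$ of the frame and put $Y=\theta\cdot X_k=Q_{S,\theta}(U)$. Since $U$ is independent of $S$,
$$E[Y\mid U]=\sum_s w_sQ_{s,\theta}(U)=\bar Q_\theta(U).$$
The new coordinate is therefore a conditional expectation of the old one. It has the same mean, and its variance is smaller by $E(Y-\bar Q_\theta(U))^2=g(X_k,\theta)$. Coordinates orthogonal to the frame do not change. This proves (1).

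Under either rule, the conditional expectation of $g(X_k,P_k)$ given the past is $D(X_k)$. Summing (1) gives the first claim.

It follows that $D_{\rm avg}(X_k)\to0$ almost surely. Fix a realization where this holds. The second moments of $\mu_s^k$ are at most $E|X_0|^2/w_s$, so these laws are relatively compact in $W_p$ for $p<2$. Let $(\nu,\nu')$ be a limit point of $(\mu_s^k,\mu_t^k)$. Projections do not increase $W_1$, so $\int W_1(\nu_\theta,\nu'_\theta)\,d\theta=0$. The integrand is continuous, and the Cramér–Wold theorem gives $\nu=\nu'$. ∎

Theorem 1 alone does not exclude $V(X_k)\to0$, and Example 4 shows that this can happen. One condition on the input prevents it.

**Condition 1 (Finite entropy).** Each $\mu_s$ has a density with finite differential entropy $h(\mu_s)$.

Define
$$h(X\mid S)=\sum_s w_sh(\mu_s),\qquad N(X)=\frac{e^{2h(X\mid S)/d}}{2\pi e},\qquad L(X)=\log\frac{V(X)}{d\,N(X)} .$$
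Conditioning reduces entropy, and Gaussians maximize entropy for a given covariance. Hence
$$N(X)\le(\det\operatorname{Cov}X)^{1/d}\le V(X)/d,\tag{2}$$
so $L(X)\ge0$.

Any data satisfy Condition 1 after adding independent $\mathcal N(0,\sigma^2I)$ noise. If the original variance is $V$, the noisy data have $L\le\log(1+V/(d\sigma^2))$. A very small amount of noise is therefore enough.

**Theorem 2.** Suppose Condition 1 holds.

1. For any frames, every $X_k$ satisfies Condition 1. Within each group, every layer is a deterministic map that is one-to-one outside a null set. The sequence $N(X_k)$ is nondecreasing, so $\det\operatorname{Cov}X_k\ge N(X_0)^d$.
2. For any frames, $\sum_k g(X_k,P_k)/V(X_k)\le L(X_0)$. Under either rule,
$$\sum_{k\ge0}\mathbf E\,\frac{D(X_k)}{V(X_k)}\le L(X_0).$$
3. Under either rule, almost surely every weak limit point of $(\mu_1^k,\dots,\mu_K^k)$ has the form $(\nu,\dots,\nu)$, where $\nu$ has a density and $h(\nu)\ge h(X_0\mid S)$.

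*Proof.* We first record a formula for a law on $\mathbb R$ with finite variance, density $f$, distribution function $F$ and quantile function $Q$. For almost every $u$, the function $Q$ is differentiable at $u$ and $F$ has derivative $f(Q(u))$ at $Q(u)$. Differentiating $F(Q(u))=u$ gives $f(Q(u))Q'(u)=1$. The entropy of the law is therefore
$$\int_0^1\log Q'(u)\,du.\tag{3}$$

Moving one coordinate of a frame does not change the others. A layer is thus a composition of $m$ one-direction layers, and it suffices to treat one direction $\theta$. We drop $\theta$ from the notation. Write $X=(Y,Z)$, where $Y=\theta\cdot X$ and $Z$ is the orthogonal part, which is absent if $d=1$. Let $h_s$ and $I_s$ denote entropy and mutual information in group $s$.

Finite variance bounds $h_s(Y)$ and $h_s(Z)$ from above. Their sum is at least $h_s(Y,Z)>-\infty$. All terms in
$$h_s(Y,Z)=h_s(Y)+h_s(Z)-I_s(Y;Z)\tag{4}$$
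are therefore finite.

The new coordinate is $Y'=\bar Q(U)$, with $U=F_s(Y)$ in group $s$. For $u<u'$,
$$\bar Q(u')-\bar Q(u)\ge w_s\big(Q_s(u')-Q_s(u)\big).\tag{5}$$
So in group $s$, $Y$ is almost surely a Lipschitz function of $Y'$. This has three consequences. The layer is one-to-one outside a null set. We have $I_s(Y';Z)=I_s(Y;Z)<\infty$. Finally, $Y'$ has a density, because Lipschitz functions send null sets to null sets.

The law of $Y'$ is the same in all groups. By (3) and concavity of the logarithm,
$$h(Y')=\int\log\sum_s w_sQ_s'\ \ge\ \sum_s w_s\int\log Q_s'=\sum_s w_sh_s(Y).$$
Since $I_s(Y';Z)$ is finite, the pair $(Y',Z)$ has a density in each group and satisfies (4). Averaging (4) over $s$ gives $h(X'\mid S)\ge h(X\mid S)$. Together with (2), this proves the first claim.

For the second claim, (1) and the inequality $t\le-\log(1-t)$ give
$$\sum_{j<k}\frac{g(X_j,P_j)}{V(X_j)}\le\log\frac{V(X_0)}{V(X_k)}\le\log\frac{V(X_0)}{d\,N(X_0)} .$$
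Now take expectations as in Theorem 1.

For the third claim, the group limits coincide by Theorem 1. Relative entropy with respect to the density proportional to $e^{-|x|}$ equals $-h(\mu)+\int|x|\,d\mu$ plus a constant. It is weakly lower semicontinuous. First moments converge along the subsequence because second moments are bounded. Averaging over groups shows that $\nu$ has finite relative entropy and that $h(\nu)\ge h(X_0\mid S)$. ∎

In words, each layer removes an amount of variance equal to its gap, and the entropy limits how much can be removed in total. In Example 1, the rotated frame aligns the groups in one layer. It lowers $V$ from $2$ to $1+\sqrt{1-\rho^2}$, which is above the floor $dN=2\sqrt{1-\rho^2}$.

### 3.2 Learning the layers from samples

Theorem 2 uses exact quantile functions. We have no control on the smoothness of the iterates, or on their tails beyond the second moment. We therefore use a layer whose effect on variance and entropy can be bounded from the accuracy of the ranks alone. It interpolates finitely many quantiles and takes half a step.

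> **Algorithm 2 (Learned quantile averaging).** The input is a depth $k$ and $k$ independent batches, each with $n$ samples per group. Put $M=16k$ and $u_b=b/M^2$ for $M\le b\le M^2-M$. For $j=0,\dots,k-1$:
> 1. Choose a frame $P_j$ without using batch $j$ or later batches.
> 2. Pass batch $j$ through the layers already built.
> 3. For each $\theta\in P_j$, compute the empirical $u_b$-quantiles $q_{s,b}$ of the projections of group $s$. Put $\bar q_b=\sum_s w_sq_{s,b}$.
> 4. Let $t_s$ interpolate the points $(q_{s,b},\bar q_b)$ linearly and be constant beyond the extreme ones. In group $s$, replace the coordinate $y$ along $\theta$ by $(y+t_s(y))/2$.

Under Condition 1 and for $n\ge M^2$, the quantiles of each group are almost surely distinct. Each layer is then a piecewise linear bi-Lipschitz bijection of $\mathbb R^d$, so it preserves Condition 1. In this subsection, $X_j$ denotes a *new* individual passed through the first $j$ learned layers.

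**Theorem 3.** Suppose Condition 1 holds, $0<\eta\le1$, and $n\ge\frac12(16k)^6\log(2Kmk/\eta)$. With probability at least $1-\eta$,
$$\sum_{j<k}\frac{g(X_j,P_j)}{V(X_j)}\le2L(X_0)+1,\qquad N(X_j)\ge\tfrac23N(X_0)\quad\text{for all }j\le k .$$
Under the random rule with $\eta=1/k$, an independent uniform index $J\in\{0,\dots,k-1\}$ satisfies
$$\mathbf E\,\frac{D_{\rm avg}(X_J)}{V(X_J)}\le\frac{2L(X_0)+2}{k}.$$

*Proof.* Put $\alpha=1/M\le1/16$. Given the past and the frame, the transformed batch $j$ is an independent sample from the group laws of $X_j$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbf P(\sup|\hat F-F|>\epsilon)\le2e^{-2n\epsilon^2}$. By a union bound, with probability at least $1-\eta$ all $Kmk$ empirical distribution functions are uniformly within $\alpha^3$ of the true ones.

Work on this event, and fix a layer and a direction. Let $Y$ be the coordinate along that direction, $F_s$ its distribution function in group $s$, and $U=F_S(Y)$. Since $F_s$ is continuous,
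$$|F_s(q_{s,b})-u_b|\le\alpha^3 .\tag{6}$$

*Variance.* The layer commutes with a common translation, so assume $EX_j=0$. Let $U^*$ be $U$ clipped to $[\alpha,1-\alpha]$. By (6),
$$\bar Q(u_b-\alpha^3)\le\bar q_b\le\bar Q(u)\quad\text{for every }u>u_b+\alpha^3 .$$
If $Y\in[q_{S,b},q_{S,b+1}]$, then $U^*\in[u_b-\alpha^3,u_{b+1}+\alpha^3]$ and $t_S(Y)\in[\bar q_b,\bar q_{b+1}]$. If $Y$ lies beyond an extreme quantile $q_{S,b}$, then $|U^*-u_b|\le\alpha^3$ and $t_S(Y)=\bar q_b$. The levels $u_b$ are $\alpha^2$ apart, so in both cases
$$\bar Q(U^*-2\alpha^2)\le t_S(Y)\le\bar Q(U^*+2\alpha^2).\tag{7}$$

Let $\varphi\ge0$ be nondecreasing, and put $a=\alpha+2\alpha^2$ and $a'=1-\alpha+2\alpha^2$. Using $\varphi(u)\le(1-u)^{-1}\int_u^1\varphi$,
$$E\varphi(U^*+2\alpha^2)=\alpha\varphi(a)+\int_a^{a'}\varphi+\alpha\varphi(a')\le\Big(\frac{\alpha}{1-a}+\frac1{1-2\alpha}\Big)\int_0^1\varphi\le(1+4\alpha)\int_0^1\varphi .$$
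Apply this to the squared positive part of $\bar Q$, and its mirror image to the squared negative part. With (7) we obtain
$$Et_S(Y)^2\le(1+4\alpha)\int\bar Q^2\le(1+4\alpha)EY^2-g(X_j,\theta).$$
By convexity, the new coordinate has second moment at most $(1+2\alpha)EY^2-g(X_j,\theta)/2$. Summing over coordinates and taking logarithms gives
$$\log V(X_{j+1})\le\log V(X_j)+2\alpha-\frac{g(X_j,P_j)}{2V(X_j)}.\tag{8}$$

*Entropy.* Let $\ell_{s,b}=q_{s,b+1}-q_{s,b}$ and $\bar\ell_b=\sum_s w_s\ell_{s,b}$. The new coordinate has slope $(1+\bar\ell_b/\ell_{s,b})/2$ on interval $b$ and slope $1/2$ outside the intervals. Since $z\mapsto\log(1+1/z)$ is convex,
$$\sum_s w_s\log(1+\bar\ell_b/\ell_{s,b})\ge\log2,$$
and every term of this sum is nonnegative.

There are $(1-2\alpha)/\alpha^2$ intervals. By (6), each has probability at least $\alpha^2(1-2\alpha)$ in its group. The expected log-slope is therefore at least $((1-2\alpha)^2-1)\log2\ge-3\alpha$. The change of variables formula, summed over the $m\le d$ directions, gives
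$$\log N(X_{j+1})\ge\log N(X_j)-6\alpha.\tag{9}$$

*Conclusion.* Since $6\alpha k=3/8$ and $e^{-3/8}>2/3$, (9) gives the bound on $N$. Subtracting (9) from (8),
$$L(X_{j+1})\le L(X_j)+8\alpha-\frac{g(X_j,P_j)}{2V(X_j)}.$$
Sum over $j<k$, and use $L(X_k)\ge0$ and $16\alpha k=1$, to get the first bound.

Finally, $g\le V$ always holds, so the failure event adds at most $k\eta=1$ to the expected sum. Under the random rule that expected sum equals $\sum_{j<k}\mathbf E[D_{\rm avg}(X_j)/V(X_j)]$. ∎

Take $m=d$. Then $k=O((1+L(X_0))/\varepsilon)$ layers and $O(k^7\log(Kdk))$ samples per group bring the expected normalized gap below $\varepsilon$. By Proposition 1, this bounds the unfairness of all Gaussian-kernel predictors of unit norm at once. The first bound of Theorem 3 also covers frames supplied by an auditor, who can exhibit a normalized gap above $\varepsilon$ at most $(2L(X_0)+1)/\varepsilon$ times.

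### 3.3 Convergence on point clouds

Now let each group be uniform on $n$ points, and write $x=(x_{s,i})$ for the configuration. Along each direction, a layer of Algorithm 1 sorts every group, breaking ties by index. It then replaces the $K$ coordinates of equal rank by their weighted mean.

Put $\|x\|^2=\sum_s\frac{w_s}{n}\sum_i|x_{s,i}|^2$. Call $x$ *aligned* if all groups are the same multiset. Let $\delta(x)$ be the distance from $x$ to the closed set of aligned configurations. It is the cost of the best exact repair.

**Theorem 4.** Run Algorithm 1 with the random rule from $x^0$.

1. Almost surely, $x^k$ converges to an aligned configuration $x^\infty$. There are $C<\infty$ and $\gamma<1$, depending only on $n,d,m$ and the weights, such that
$$\mathbf E\|x^k-x^\infty\|\le C\gamma^k\delta(x^0)\quad\text{for all }k\ge0 .$$
2. If $m=1$ and some group of $x^0$ has $n$ distinct points, then almost surely the limiting cloud has $n$ distinct points.

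*Proof.* We use the standard bound $\mathbf P(|\theta\cdot u|\le\epsilon|u|)\le\sqrt d\,\epsilon$ for uniform $\theta$ and $u\neq0$.

*Step 1: the gap is comparable to $\delta^2$.* The average $\bar Q_\theta$ minimizes $\sum_s w_s\int(Q_{s,\theta}-R)^2$ over functions $R$. Taking for $R$ the projected quantile function of a nearest aligned configuration gives
$$\|x'-x\|^2=g(x,P)\le\delta(x)^2,\qquad\text{and so}\qquad\delta(x')\le2\delta(x),\tag{10}$$
where $x'$ is the output of the layer.

For the converse we argue as in Carrière et al. (2017). Let $\epsilon=1/(2K^2n^2\sqrt d)$. With probability at least $1/2$, every difference $u$ of two points of $x$ satisfies $|\theta\cdot u|\ge\epsilon|u|$. For such $\theta$, move each point to the point of the same rank in group 1. This shows $\delta(x)^2\le g(x,\theta)/(w_1\epsilon^2)$. Hence
$$\delta(x)^2\le C_1D_{\rm avg}(x),\qquad C_1=2/(w_1\epsilon^2).\tag{11}$$

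*Step 2: clusters.* A partition of the points into clusters is *balanced* if each cluster has equally many points from every group. A frame *separates* it if, along each of its directions, different clusters project into disjoint intervals.

In that case, points of equal rank lie in the same cluster. The layer then acts on each cluster as it would on that cluster alone. If $c$ is a configuration that is constant on clusters, then
$$\|x'-c\|^2=\|x-c\|^2-g(x,P).\tag{12}$$

*Step 3: contraction.* We show that there is a constant $T$ such that, from every start $x$, some stopping time $1\le\tau\le T$ satisfies $\mathbf E\delta(x^\tau)\le\delta(x)/2$. Aligned configurations are fixed and layers commute with scaling, so assume $\delta(x)=1$.

Let $B=\max_s\sqrt{n/w_s}$, so that $|y_{s,i}|\le B\|y\|$ for every configuration $y$. Starting from $R_0=1$, define
$$r_\ell=1+R_\ell,\qquad p_\ell=\frac1{512\,C_1r_\ell^3},\qquad R_{\ell+1}=\frac{2mn^2\sqrt d\,Br_\ell}{p_\ell}.$$

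Let $z$ be an aligned configuration nearest to $x$. Its points have fewer than $n^2$ distinct positive pairwise distances. So for some $\ell<n^2$, none of them lies in $(R_\ell,R_{\ell+1}]$. Since $R_{\ell+1}\ge2R_\ell$, being within distance $R_\ell$ is an equivalence relation on the points of $z$. Its classes define a balanced partition.

Replace each point of $z$ by a fixed representative of its class. This gives an aligned configuration $c$ with $\|x-c\|\le r_\ell$. Write $r=r_\ell$ and $p=p_\ell$.

Call a frame *good* if, along each of its directions, distinct representatives are more than $2Br$ apart. Representatives are more than $R_{\ell+1}$ apart in $\mathbb R^d$, so a frame is bad with probability at most $p$. While all frames are good, induction using (12) shows that they separate the partition and that $\delta(x^j)\le\|x^j-c\|\le r$.

Let $\tau$ be the first $j\ge1$ at which $\delta(x^j)\le1/4$, or $P_{j-1}$ is bad, or $j\ge1/p$. On the event $\{j<\tau\}$, (10) and (11) give
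$$\mathbf E\big[g(x^j,P_j)\mathbf 1\{P_j\text{ good}\}\mid\text{past}\big]\ge\frac1{16C_1}-pr^2\ge\frac1{32C_1}.$$
By (12), the gaps of the good frames before time $\tau$ sum to at most $r^2$. Hence $\mathbf E\tau\le32C_1r^2$.

The probability of stopping at a bad frame is at most $p\,\mathbf E\tau$. By Markov's inequality, so is the probability that $\tau\ge1/p$. Thus $\mathbf P(\delta(x^\tau)>1/4)\le1/(8r)$. By (10), $\delta(x^\tau)\le2r$ in all cases. Therefore $\mathbf E\delta(x^\tau)\le1/2$, and we may take $T=\max_{\ell<n^2}\lceil1/p_\ell\rceil$.

*Step 4: proof of the first claim.* Repeating Step 3 gives stopping times $0=\tau_0<\tau_1<\cdots$ with increments at most $T$ and $\mathbf E\delta(x^{\tau_i})\le2^{-i}\delta(x^0)$. By (10), the path between $\tau_i$ and $\tau_{i+1}$ has length at most $2^T\delta(x^{\tau_i})$. Step $j$ belongs to a round $i\ge\lfloor j/T\rfloor$, so
$$\mathbf E\sum_{j\ge k}\|x^{j+1}-x^j\|\le2^{T+1-\lfloor k/T\rfloor}\delta(x^0).$$
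This proves convergence and the rate. The limit is aligned because $\delta(x^{\tau_i})\to0$.

*Step 5: for $m=1$, a configuration does not shrink to a point.* Let $v(x)$ be the value of $\|x\|^2$ after centering each group. We show that $v(x^0)>0$ implies $v(x^\infty)>0$ almost surely.

By (5), distinct points of a group stay distinct at all finite times, so $v(x^k)>0$ for all $k$. By Lévy's zero–one law, it suffices to bound $\mathbf P(v(x^\infty)>0)$ below by a positive constant over all starts with $v>0$. Layers commute with centering the groups and with scaling. By compactness of the set of centered configurations with $v=1$, it suffices to find such a bound near each $x^*$ in this set.

Let $\mathcal O$ be the open set where $2C\delta<\sqrt v$, with $C$ from the first claim. The function $\sqrt v$ is 1-Lipschitz. By the first claim with $k=0$ and Markov's inequality, $\mathbf P(v(x^\infty)>0)\ge1/2$ from every start in $\mathcal O$.

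Call a step *regular* if distinct points of the same group have distinct projections. At a regular step, the output multisets depend continuously on the input and the direction. It therefore suffices to find finitely many regular steps that lead from $x^*$ into $\mathcal O$. Nearby starts and nearby directions then lead into $\mathcal O$ as well.

Begin with any regular direction $\theta_0$, and label the resulting points $y_{s,i}$ by rank. Then $\theta_0\cdot y_{s,i}=a_i$ does not depend on $s$. The sequence $a_i$ is nondecreasing and not constant. If $a_i=a_{i'}$, regularity implies $y_{s,i}=y_{s,i'}$ for all $s$.

Write $y_{s,i}=\bar y_i+e_{s,i}$, where $\bar y_i=\sum_s w_sy_{s,i}$. As long as the ranks are unchanged, a step along $\theta$ fixes $\bar y_i$ and projects $e_{s,i}$ onto $\theta^\perp$. From now on, use only directions within distance $\epsilon'$ of $\theta_0$. Each $e_{s,i}$ is orthogonal to the previous direction, so
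$$|\theta\cdot(\bar y_i+e_{s,i})-a_i|\le\epsilon'|\bar y_i|+2\epsilon'|e_{s,i}| .$$
The norms $|e_{s,i}|$ never increase. For small enough $\epsilon'$, the ranks therefore stay unchanged forever and all steps are regular.

Cycle through $d$ linearly independent such directions. The product of the corresponding projections has norm below one, so $e_{s,i}\to0$. The configuration approaches the aligned configuration $\bar y$, which has $v(\bar y)>0$. It therefore enters $\mathcal O$ after finitely many steps.

*Step 6: proof of the second claim.* Fix a balanced partition of the indices that has a cluster with at least two points per group. Consider the event that this is the partition of the indices by their limiting positions.

On this event the distances between clusters converge to positive limits. The cluster diameters are summable in $k$, because $\sum_k\|x^k-x^\infty\|<\infty$ almost surely. Given the past, the probability that direction $k$ fails to separate the partition is at most $2n^2\sqrt d$ times the largest diameter divided by the smallest distance. By the conditional Borel–Cantelli lemma, all directions separate the partition from some time $k_0$ on.

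From time $k_0$, the chosen cluster evolves on its own and shrinks to a point. But it contains two distinct points of one group at time $k_0$. By Step 5, this has probability zero for each fixed $k_0$. A countable union over $k_0$ and the partitions completes the proof. ∎

Identity (1) alone gives only a polynomial rate. The exponential rate comes from applying it inside clusters, where the variance available for removal is within a constant factor of $\delta^2$.

## 4 Sharpness of the Results

The first two examples use $X=\sigma_S\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $S$. Here $V=dE\sigma_S^2$ and $L=\log E\sigma_S^2-E\log\sigma_S^2$. After $j$ layers with any frames, the coordinates in some subspace of dimension at least $d-jm$ are untouched.

**Example 2 (Greedy rule).** Let $d=mk$. For $j<k$ there is an untouched frame, so
$$D_{\max}(X_j)\ge m\operatorname{Var}\sigma_S=\frac{\operatorname{Var}\sigma_S}{E\sigma_S^2}\cdot\frac{V(X_0)}k .$$
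The first factor approaches one when $\sigma_S=1$ on a rare group and $\sigma_S$ tends to zero on the other. So the constant in Theorem 1 is optimal.

Now let $\sigma_S=1\pm t$ with equal probabilities. The first factor is $t^2/(1+t^2)$, while $L=\log\frac{1+t^2}{1-t^2}$. Letting $t\to0$ shows that the bound $L/k$ from Theorem 2 is optimal within a factor of two.

**Example 3 (Random rule).** Let $d=10mk$, with $\sigma_1=1$, $\sigma_2=3$ and equal weights. For $j<k$, put $a_s=E[|X_j|^2\mid S=s]/d$. The untouched subspace gives $a_2\ge8.1$, and (1) gives $a_1+a_2\le10$.

The distance $W_2$ is at least the difference of the root second moments. The triangle inequality in $L^2(d\theta)$ then yields
$$D_{\rm avg}(X_j)\ge\frac m4\big(\sqrt{8.1}-\sqrt{1.9}\big)^2>\frac m2=\frac{V(X_0)}{100k}.$$
Since $L=\log(5/3)$, both bounds for the random rule are optimal up to absolute constants.

**Example 4 (Collapse without entropy).** Let $m=d=2$. Two equally likely groups are uniform on $\pm a$ and $\pm a'$, where $a$ and $a'$ are orthogonal and have the same length.

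In a random frame, $a=|a|(\cos\phi,\sin\phi)$ with $\phi$ uniform. The layer keeps the sign of every coordinate and sets its absolute value to $|a|(|\cos\phi|+|\sin\phi|)/2$. The new vectors are again orthogonal and of equal length, and $V$ is multiplied by $(1+|\sin2\phi|)/2$.

Hence $V(X_k)\to0$ almost surely, while $D_{\rm avg}(X_k)/V(X_k)=\frac12-\frac1\pi$ for every $k$. Condition 1 cannot be removed from Theorem 2, and the second claim of Theorem 4 does not extend to all $m$.

## 5 Discussion

Iterated quantile averaging aligns arbitrary groups with finite variance at the optimal dimension-free rate. Under finite entropy it does so without collapse, and a half-step version can be learned in polynomial time. Every group must have positive weight. A fixed target corresponds to the limit in which one weight equals one, where our bounds become vacuous, so they do not settle the fixed-target problem.

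Several questions remain. For continuous groups, we prove that the distances between the group laws vanish, but not that the limit point is unique or that the groups merge in total variation. The constants in Theorem 4 grow very quickly with $n$, and we have not optimized the sample size in Theorem 3. The lower bounds use $d\ge mk$, so faster rates may hold for full frames or in a fixed dimension.
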